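\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\MA}{\mathcal{M}}
\newcommand{\dMA}{\mathcal{M}^\delta}
\newcommand{\dMAlow}{\underline{\mathcal{M}^\delta}}
\newcommand{\dMAhigh}{\overline{\mathcal{M}^\delta}}
\newcommand{\Region}{\mathcal{R}}
\newcommand{\PS}{\mathit{PS}}
\newcommand{\MS}{\mathit{MS}}
\newcommand{\Pmax}{\mathit{Pmax}}
\newcommand{\Pmin}{\mathit{Pmin}}
\newcommand{\Popt}{\mathit{Popt}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Approximate Discretization Bounds for
Parametric Markov Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Approximate Discretization Bounds}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
Time-bounded reachability in Markov Automata is often analyzed by
discretizing time. For parametric Markov Automata, van de Glind, Volk and
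Willemse replace the exponentials in the discretized model by Taylor
polynomials. Their main theorem says that I)~an even and an odd truncation
enclose the optimal reachability probability, up to the discretization error,
and II)~both truncations are close to the exact discretization. Its proof
builds on the discretization theorem of Guck et al.

We give a short, direct proof with the same constants, for maximal and minimal
probabilities. The setting is unchanged: the automaton is non-zeno, and the
truncated models must be Markov decision processes, as the statement
presupposes. Part~I follows by integrating the optimality equation over one
time step, and part~II is a standard perturbation estimate. The theorem of
Guck et al.\ is not used and follows as a special case.
\end{abstract}

\section{Introduction}

\emph{Markov Automata (MA)}~\cite{EHZ10} combine nondeterminism, probabilistic
branching and exponentially distributed delays. In \emph{parametric Markov
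Automata (pMA)}, due to van de Glind, Volk and Willemse~\cite{GVW26}, rates and
probabilities depend on unknown parameters. To verify a time-bounded
reachability property of a pMA, they divide time into steps of length $\delta$.
A state with exit rate $\lambda(s)$ then fires within one step with probability
$1-e^{-\lambda(s)\delta}$. Since parametric model checkers work with rational
functions, the exponential is replaced by a Taylor polynomial. The main theorem
of their paper~\cite[Theorem~2]{GVW26} shows that this \emph{approximate
discretization} is sound and bounds its error.

The existing proof has three ingredients. The first is the theorem of Guck et
al.~\cite[Theorem~5.3]{GHHKT14}, which compares an MA with its exact
discretization. The second is the fact, used without proof, that larger
self-loop probabilities lower step-bounded reachability probabilities. The
third is an induction that distinguishes the types of states and derives a
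recurrence for the truncation error.

We instead compare each discrete model directly with the MA, through the
probability of \emph{missing} the goal. As the time bound grows, this
probability decreases, but its exponential rate of decay is at most the largest
exit rate. Inserted into the optimality equation, the first fact gives the
lower bound and the second gives the upper bound.

\paragraph{Related work.}
Discretization was developed for interactive Markov chains~\cite{Neu10} and
extended to MA in~\cite{HH12,GHHKT14}. Guck et al.\ prove their bound by
conditioning on the number of Markovian jumps in each time step, using several
inductive lemmas and a comparison with Poisson processes. Quatmann, Junges and
Katoen~\cite{QJK17} give another proof by discretizing paths and schedulers.
Both works also treat time intervals, and the latter treats individual
schedulers; we consider neither extension.

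The optimality equation is classical for continuous-time Markov decision
processes~\cite{Mil68}. Closest to our method, Fearnley et al.~\cite{FRSZ10}
derive one-step errors in the maximum norm from this equation and add them up.
Here we need one-sided estimates with prescribed constants. Propagating
one-step comparisons through a monotone scheme is a standard idea in numerical
analysis~\cite{BS91}, and the integrating factor in our upper bound is that of
uniformization~\cite{Jen53}. Lemma~\ref{lem:perturb} is a version of the
simulation lemma of Kearns and Singh~\cite{KS02}.

\paragraph{Contributions.}
We prove all four inequalities of~\cite[Theorem~2]{GVW26}, for every non-zeno
pMA whose truncated models have nonnegative transition probabilities. One lemma
replaces the first two ingredients above, without counting jumps or translating
schedulers between models. The simulation lemma replaces the third. The only
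facts about the models that we use are value iteration and the optimality
equation, on which~\cite{GHHKT14} relies as well.

\paragraph{Outline.}
Section~\ref{sec:prelim} recalls MA and their discretizations.
Section~\ref{sec:pma} turns to pMA and states the theorem, which is proved in
Section~\ref{sec:proof}. Section~\ref{sec:conclusion} concludes. For
completeness, Appendix~\ref{app:opt} derives the optimality equation.

\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors are meant coordinatewise. Adding a scalar to a
vector adds it to each coordinate, and $\one$ is the all-ones vector.

\begin{definition}[Markov Automaton]
An MA $\MA$ has a finite set of states $S=\PS\sqcup\MS$, an initial state $s_0$
and a finite set of actions $A$.
\begin{itemize}
\item Each \emph{probabilistic} state $s\in\PS$ has a nonempty set of available
actions, and each of these determines a successor distribution on $S$.
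\item Each \emph{Markovian} state $s\in\MS$ has rates $R(s,s')\geq0$ for
$s'\in S$, with \emph{exit rate} $\lambda(s)=\sum_{s'}R(s,s')>0$.
\end{itemize}
\end{definition}

Probabilistic transitions take no time. In $s\in\MS$ the MA waits for an
exponentially distributed time with rate $\lambda(s)$ and then moves to $s'$
with probability $p(s,s')=R(s,s')/\lambda(s)$. We regard $p$ as a stochastic
$\MS\times S$ matrix. As in~\cite{GVW26}, all MA are \emph{non-zeno}: however
the actions are chosen, $\PS$ is left almost surely.

\paragraph{Time-bounded reachability.}
A \emph{scheduler} is a measurable map
$\sigma:\PS\times\mathbb{R}_{\geq0}\to A$ that picks an available action given
the state and the elapsed time. For $G\subseteq S$, the supremum and infimum
over schedulers of the probability of visiting $G$ by time $\tau$ are written
$\Pmax[\MA,\diamond^{\leq\tau}G]$ and $\Pmin[\MA,\diamond^{\leq\tau}G]$.
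Throughout, $\Popt$ is a fixed one of $\Pmax$ and $\Pmin$. With $\MA_s$
denoting $\MA$ started in $s$, the probability of missing the goal is
\[
u_\tau(s)=1-\Popt[\MA_s,\diamond^{\leq\tau}G].
\]

We collect the instantaneous behaviour in one operator. Let $C=\MS\setminus G$.
A \emph{decision rule} $d$ picks an available action in each probabilistic
state. For $s\in S$ and $s'\in C$, let $Z_d(s,s')$ be the probability that,
starting in $s$ and following $d$, the first state visited in $\MS\cup G$ is
$s'$. For $x\in\mathbb{R}^C$ define $Zx\in\mathbb{R}^S$ by
\[
(Zx)(s)=\begin{cases}
\min_d\,(Z_dx)(s), &\text{if }\Popt=\Pmax,\\
\max_d\,(Z_dx)(s), &\text{if }\Popt=\Pmin.
\end{cases}
\]
Thus $Zx$ agrees with $x$ on $C$ and vanishes on $G$. When $Z$ is applied to a
longer vector, it reads only the coordinates in $C$.

\begin{proposition}[Optimality equation]\label{prop:opt}
We have $u_0=Z\one$ and $u_\tau=Zu_\tau$ for all $\tau\geq0$. For $s\in C$, the
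function $\tau\mapsto u_\tau(s)$ is continuously differentiable and
\begin{equation}\label{eq:ode}
\frac{d}{d\tau}u_\tau(s)=\lambda(s)\bigl((pu_\tau)(s)-u_\tau(s)\bigr).
\end{equation}
\end{proposition}
This is the differential form of the usual fixed point
characterization~\cite[Section~5]{GHHKT14}; see Appendix~\ref{app:opt}.

\paragraph{Discretization.}
All discrete models in this paper have the following form.

\begin{definition}[Discretized MA]\label{def:disc}
For $q:\MS\to\mathbb{R}$, let $P_q$ be the $\MS\times S$ matrix
\[
P_q(s,s')=\begin{cases}
q(s)\,p(s,s'), &\text{if }s'\neq s,\\
q(s)\,p(s,s)+1-q(s), &\text{if }s'=s.
\end{cases}
\]
Its rows sum to one. We call $q$ \emph{admissible} if $P_q$ has no negative
entry. In that case $\MA_q$ is the Markov decision process (MDP) that moves
according to $P_q$ in Markovian states and like $\MA$ in probabilistic states.
\end{definition}
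For $x\in\mathbb{R}^S$ and $s\in\MS$, the definition reads
\begin{equation}\label{eq:Pq}
(P_qx)(s)=x(s)-q(s)\bigl(x(s)-(px)(s)\bigr).
\end{equation}
A step bound in $\MA_q$ counts only the steps taken in Markovian
states~\cite{HH12,GVW26}. Value iteration therefore alternates one such step
with the optimal instantaneous behaviour~\cite{HH12}. In our notation,
\begin{equation}\label{eq:vi}
1-\Popt[\MA_q,\diamond^{\leq k}G]=(T_q^k u_0)(s_0),
\qquad\text{where }T_qx=Z(P_qx).
\end{equation}

For admissible $q$, each of the maps $\Phi\in\{Z,P_q,T_q\}$ sends vectors with
entries in $[0,1]$ to such vectors and satisfies
\begin{equation}\label{eq:mono}
x\leq cy+\eta\quad\Longrightarrow\quad\Phi x\leq c\,\Phi y+\eta
\qquad(c,\eta\geq0).
\end{equation}
Indeed, substochastic matrices have both properties, and coordinatewise minima,
maxima and compositions inherit them. For $\Phi=Z$ the premise is needed only
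on $C$.

\section{Parametric Markov Automata}\label{sec:pma}

We recall the parametric model and its approximate discretization, and then
state the theorem.

\paragraph{Parametric Markov automata.}
In a pMA $\MA$, rates and probabilities are polynomials in finitely many
parameters. The parameters range over a compact \emph{region} $\Region$, and we
require each \emph{valuation} $v\in\Region$ to yield a non-zeno MA $\MA[v]$. Let
$\lambda[v]$ be the largest exit rate of $\MA[v]$. A statement about parametric
models means that it holds at every $v\in\Region$.

\begin{definition}[Approximate discretized pMA]\label{def:approx}
Let $\delta>0$, $N\in\mathbb{N}_{>0}$ and $E_N(z)=\sum_{j=0}^N(-z)^j/j!$. Put
\[
q_\infty(s)=1-e^{-\lambda(s)\delta},\qquad q_N(s)=1-E_N(\lambda(s)\delta).
\]
The \emph{exact} discretization is $\dMA=\MA_{q_\infty}$ and the
\emph{approximate} discretization is $\dMA_N=\MA_{q_N}$.
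\end{definition}
The factor $\delta$ in $q_N$ is missing from~\cite[Definition~6]{GVW26}. This is
a misprint, since the factor is present in the proof given there.

\paragraph{Problem statement.}
Our aim is to prove the following result.

\begin{theorem}[{\cite[Theorem~2]{GVW26}}]\label{thm:main}
Let $\MA$ be a non-zeno pMA over $\Region$, let $G\subseteq S$, and let
$t,\delta>0$ with $n=t/\delta\in\mathbb{N}$. Let $K\in\mathbb{N}_{>0}$ be such
that $\dMAlow=\dMA_{2K}$ and $\dMAhigh=\dMA_{2K+1}$ are MDPs. Put
$\lambda=\sup_{v\in\Region}\lambda[v]$ and
\[
\epsilon_\delta=1-\inf_{v\in\Region}
 \bigl[e^{-\lambda[v]t}(1+\lambda[v]\delta)^n\bigr],\qquad
\epsilon^N_n=\Bigl(1+\frac{(\lambda\delta)^N}{N!}\Bigr)^n-1.
\]
Then, for both $\Popt=\Pmax$ and $\Popt=\Pmin$,
\begin{align*}
\Popt[\dMA,\diamond^{\leq n}G]-\epsilon^{2K}_n
&\leq\Popt[\dMAlow,\diamond^{\leq n}G]\\
&\leq\Popt[\MA,\diamond^{\leq t}G]\\
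&\leq\Popt[\dMAhigh,\diamond^{\leq n}G]+\epsilon_\delta\\
&\leq\Popt[\dMA,\diamond^{\leq n}G]+\epsilon^{2K+1}_n+\epsilon_\delta.
\end{align*}
\end{theorem}

The requirement that $\dMAlow$ and $\dMAhigh$ be MDPs is implicit
in~\cite{GVW26}, as their reachability probabilities are undefined otherwise.
It holds, for instance, whenever $\lambda\delta\leq1$, because
$0\leq E_N\leq1$ on $[0,1]$. It cannot be removed by reading~\eqref{eq:vi} as a
formal definition. If $s_0$ moves to the goal with rate $3$, and $\delta=K=1$
and $t=2$, that reading assigns $\dMAhigh$ the value $1-E_3(3)^2=-3$, and the
third inequality fails.

\section{Proving the discretization bounds}\label{sec:proof}

Lemma~\ref{lem:bounds} yields the two inner inequalities of
Theorem~\ref{thm:main}, and Lemma~\ref{lem:perturb} the two outer ones. Both
concern a non-zeno MA $\MA$ without parameters and a set $G\subseteq S$.

\subsection{Bounds on the reachability probability}

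\begin{lemma}\label{lem:bounds}
Let $q$ be admissible, $\lambda\geq\max_{s\in\MS}\lambda(s)$, $\delta>0$ and
$t=n\delta$ with $n\in\mathbb{N}$.
\begin{itemize}
\item[(a)] If $q(s)\leq1-e^{-\lambda(s)\delta}$ for all $s\in\MS$, then
\[\Popt[\MA_q,\diamond^{\leq n}G]\leq\Popt[\MA,\diamond^{\leq t}G].\]
\item[(b)] If $q(s)\geq\lambda(s)\delta/(1+\lambda\delta)$ for all $s\in\MS$,
then
\[\Popt[\MA,\diamond^{\leq t}G]\leq\Popt[\MA_q,\diamond^{\leq n}G]
+1-e^{-\lambda t}(1+\lambda\delta)^n.\]
\end{itemize}
\end{lemma}

\begin{proof}
For all $\tau,r\geq0$ we have
\begin{equation}\label{eq:decay}
u_{\tau+r}\leq u_\tau\leq e^{\lambda r}u_{\tau+r}.
\end{equation}
The first inequality holds because the event $\diamond^{\leq\tau}G$ grows with
$\tau$. The second holds on $C$ because~\eqref{eq:ode} gives
$\frac{d}{d\tau}u_\tau(s)\geq-\lambda u_\tau(s)$, and applying $Z$ extends it
to~$S$.

Fix $\tau\geq0$ and $s\in C$, and write $a=\lambda(s)$, $f(r)=u_{\tau+r}(s)$ and
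$g(r)=(pu_{\tau+r})(s)$. Then $f'=a(g-f)$ by~\eqref{eq:ode}. Since $f$ is
nonincreasing, $D=f(0)-g(0)\geq0$. By~\eqref{eq:Pq},
\[
(P_qu_\tau)(s)=f(0)-q(s)D.
\]

(a) The first inequality in~\eqref{eq:decay} gives
\[
(e^{ar}f(r))'=ae^{ar}g(r)\leq ae^{ar}g(0).
\]
Integrating over $[0,\delta]$ and dividing by $e^{a\delta}$, we obtain
\[
f(\delta)\leq f(0)-(1-e^{-a\delta})D\leq(P_qu_\tau)(s).
\]
This holds for every $s\in C$, so applying $Z$ gives
$u_{\tau+\delta}\leq T_qu_\tau$. By~\eqref{eq:mono} and induction,
$u_t\leq T_q^nu_0$. In view of~\eqref{eq:vi}, the coordinate $s_0$ is the claim.

(b) As $\lambda\geq a$, the second inequality in~\eqref{eq:decay} gives
\[
(e^{\lambda r}f(r))'=e^{\lambda r}\bigl((\lambda-a)f(r)+ag(r)\bigr)
\geq(\lambda-a)f(0)+ag(0).
\]
Integrating over $[0,\delta]$, we obtain
\[
e^{\lambda\delta}f(\delta)\geq(1+\lambda\delta)f(0)-a\delta D
\geq(1+\lambda\delta)(P_qu_\tau)(s).
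\]
Put $c=e^{-\lambda\delta}(1+\lambda\delta)\in(0,1]$. Applying $Z$ gives
$T_qu_\tau\leq c^{-1}u_{\tau+\delta}$. By~\eqref{eq:mono} and induction,
$T_q^nu_0\leq c^{-n}u_t$. Hence
\[
T_q^nu_0-u_t\leq(1-c^n)\,T_q^nu_0\leq1-c^n,
\]
and again the coordinate $s_0$ is the claim.\qed
\end{proof}

\subsection{Error of the approximate discretization}

\begin{lemma}\label{lem:perturb}
If $q,q'$ are admissible and $|q(s)-q'(s)|\leq\eta$ for all $s\in\MS$, then for
all $n\in\mathbb{N}$,
\[
\bigl|\Popt[\MA_q,\diamond^{\leq n}G]-\Popt[\MA_{q'},\diamond^{\leq n}G]\bigr|
\leq n\eta.
\]
\end{lemma}

\begin{proof}
If $x\leq y+k\eta$ with $y\in[0,1]^S$, then~\eqref{eq:mono} and~\eqref{eq:Pq}
give
\[
P_qx\leq P_qy+k\eta\leq P_{q'}y+(k+1)\eta,
\]
and so $T_qx\leq T_{q'}y+(k+1)\eta$. By induction,
$T_q^nu_0\leq T_{q'}^nu_0+n\eta$. The same holds with $q$ and $q'$ exchanged,
and~\eqref{eq:vi} completes the proof.\qed
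\end{proof}

It remains to check the hypotheses of the two lemmas for Taylor polynomials.

\begin{proof}[of Theorem~\ref{thm:main}]
Since $z\mapsto e^{-z}(1+z)$ is continuous and decreasing for $z\geq0$, we have
$\epsilon_\delta=1-e^{-\lambda t}(1+\lambda\delta)^n$. Fix a valuation. For
$s\in\MS$ and $z=\lambda(s)\delta$, Taylor's theorem provides a $\xi\in[0,z]$
with
\[
q_N(s)-q_\infty(s)=e^{-z}-E_N(z)=e^{-\xi}\,\frac{(-z)^{N+1}}{(N+1)!}.
\]
Together with $e^z\geq1+z$, this gives
\begin{equation}\label{eq:order}
q_{2K}(s)\leq q_\infty(s),\qquad
q_{2K+1}(s)\geq q_\infty(s)\geq\frac{z}{1+z}
\geq\frac{\lambda(s)\delta}{1+\lambda\delta}.
\end{equation}
The inner inequalities are thus Lemma~\ref{lem:bounds}(a) for $q_{2K}$ and
Lemma~\ref{lem:bounds}(b) for $q_{2K+1}$.

Let $N\in\{2K,2K+1\}$. As the remainders alternate in sign, $e^{-z}$ lies
between $E_{N-1}(z)$ and $E_N(z)$. Hence
$|q_N(s)-q_\infty(s)|\leq\eta$ for $\eta=(\lambda\delta)^N/N!$. The outer
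inequalities follow from Lemma~\ref{lem:perturb} and Bernoulli's inequality
$n\eta\leq(1+\eta)^n-1=\epsilon^N_n$.\qed
\end{proof}

By~\eqref{eq:order}, the function $q_\infty$ satisfies both hypotheses of
Lemma~\ref{lem:bounds}, and it is admissible for every $\delta>0$. This special
case is the theorem of Guck et al.~\cite[Theorem~5.3]{GHHKT14}.

\section{Conclusion}\label{sec:conclusion}

We derived the approximate discretization bounds for non-zeno pMA from two
one-step estimates and the simulation lemma. For the soundness of a discretized
MDP, it suffices to compare $q(s)$ with the two thresholds of
Lemma~\ref{lem:bounds}. Taylor polynomials are one way to meet these
thresholds.

\paragraph{Future work.}
The choice $q(s)=\lambda(s)\delta/(1+\lambda\delta)$ is also admissible for
every $\delta>0$ and, by~\eqref{eq:order}, meets both thresholds. It gives a
single MDP whose value lies below that of the pMA by at most $\epsilon_\delta$.
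With $\lambda$ fixed for the region, its Markovian transition probabilities are
affine in the rates. We have not tested whether this helps parameter synthesis
in practice. Reachability within an interval $[t_0,t_1]$ with $t_0>0$ would need
a further idea, because the monotonicity in~\eqref{eq:decay} can fail when the
interval is shifted.

\begin{thebibliography}{13}

\bibitem{BS91}
Barles, G., Souganidis, P.E.: Convergence of approximation schemes for fully
nonlinear second order equations. Asymptotic Analysis \textbf{4}(3), 271--283
(1991)

\bibitem{BT91}
Bertsekas, D.P., Tsitsiklis, J.N.: An analysis of stochastic shortest path
problems. Math. Oper. Res. \textbf{16}(3), 580--595 (1991)

\bibitem{EHZ10}
Eisentraut, C., Hermanns, H., Zhang, L.: On probabilistic automata in
continuous time. In: LICS, pp. 342--351. IEEE (2010)

\bibitem{FRSZ10}
Fearnley, J., Rabe, M., Schewe, S., Zhang, L.: Efficient approximation of
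optimal control for continuous-time Markov games. arXiv:1011.0397 (2010)

\bibitem{FMS14}
Feinberg, E.A., Mandava, M., Shiryaev, A.N.: On solutions of Kolmogorov's
equations for nonhomogeneous jump Markov processes. J. Math. Anal. Appl.
\textbf{411}(1), 261--270 (2014). arXiv:1301.6998

\bibitem{GVW26}
van de Glind, K., Volk, M., Willemse, T.A.C.: Verification of parametric Markov
automata under time-bounded reachability. arXiv:2606.21444 (2026)

\bibitem{GHHKT14}
Guck, D., Hatefi, H., Hermanns, H., Katoen, J.P., Timmer, M.: Analysis of timed
and long-run objectives for Markov automata. Log. Methods Comput. Sci.
\textbf{10}(3:17), 1--29 (2014)

\bibitem{HH12}
Hatefi, H., Hermanns, H.: Model checking algorithms for Markov automata.
Electron. Commun. EASST \textbf{53} (2012)

\bibitem{Jen53}
Jensen, A.: Markoff chains as an aid in the study of Markoff processes. Skand.
Aktuarietidskrift \textbf{36}, 87--91 (1953)

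\bibitem{KS02}
Kearns, M., Singh, S.: Near-optimal reinforcement learning in polynomial time.
Machine Learning \textbf{49}, 209--232 (2002)

\bibitem{Mil68}
Miller, B.L.: Finite state continuous time Markov decision processes with a
finite planning horizon. SIAM J. Control \textbf{6}(2), 266--280 (1968)

\bibitem{Neu10}
Neuh\"au{\ss}er, M.R.: Model Checking Nondeterministic and Randomly Timed
Systems. Ph.D. thesis, RWTH Aachen University and University of Twente (2010)

\bibitem{QJK17}
Quatmann, T., Junges, S., Katoen, J.P.: Markov automata with multiple
objectives. In: CAV. Springer (2017). arXiv:1704.06648

\end{thebibliography}

\appendix
\section{Optimality equation}\label{app:opt}

Proposition~\ref{prop:opt} is standard. We include the classical verification
argument (cf.~\cite{Mil68}) to confirm it under the conventions
of~\cite{GVW26}, which allow probabilistic goal states and cycles of
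probabilistic states that are left almost surely. Two known facts are used.
\begin{itemize}
\item[I)] The distribution $\pi_r$ of a finite-state Markov jump process with
bounded measurable generator $Q_r$ is absolutely continuous in $r$ and
satisfies the forward equation $\pi_r'=\pi_rQ_r$ almost
everywhere~\cite{FMS14}.
\item[II)] In a finite MDP that terminates almost surely under every decision
rule, one decision rule optimizes the expected terminal payoff from all states
simultaneously~\cite{BT91}. By non-zenoness, for each $x$ there is thus a $d$
with $Z_dx=Zx$.
\end{itemize}

\begin{proof}[of Proposition~\ref{prop:opt}]
Restrict $p$ to the rows in $C$ and let
$\Lambda=\operatorname{diag}(\lambda(s))_{s\in C}$. As $Z$ is Lipschitz, the
equation $x_\tau'=\Lambda(pZx_\tau-x_\tau)$ with $x_0=\one$ has a unique
continuously differentiable solution $x:[0,\infty)\to\mathbb{R}^C$. It suffices
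to show that $u_\tau=Zx_\tau$.

Fix $\tau$, a starting state $s$ and a scheduler $\sigma$, and put
$d_r=\sigma(\cdot,r)$. For $s'\in C$, let $\pi_r(s')$ be the probability of
waiting in $s'$ at time $r$ without having visited $G$. Then
$\pi_0=Z_{d_0}(s,\cdot)$, and $\pi_r'=\pi_r\Lambda(pZ_{d_r}-I)$ almost
everywhere by~I). Integrating the derivative of $r\mapsto\pi_rx_{\tau-r}$ shows
that the probability of missing $G$ up to time $\tau$ under $\sigma$ is
\[
\pi_\tau\one=(Z_{d_0}x_\tau)(s)
+\int_0^\tau\pi_r\Lambda p\,\bigl(Z_{d_r}x_{\tau-r}-Zx_{\tau-r}\bigr)\,dr.
\]
By the definition of $Z$, this is at least $(Zx_\tau)(s)$ if $\Popt=\Pmax$, and
at most $(Zx_\tau)(s)$ if $\Popt=\Pmin$. To attain equality, enumerate the
decision rules and, for $r\in[0,\tau]$, let $d_r$ be the first $d$ with
$Z_dx_{\tau-r}=Zx_{\tau-r}$. Such a rule exists by~II). The resulting scheduler
is measurable, since for each $d$ this equality holds on a closed set of times.
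Hence $u_\tau(s)=(Zx_\tau)(s)$.\qed
\end{proof}

\end{document}
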